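\documentclass[twocolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{dfn}{Definition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{example}{Example}

\newcommand{\Id}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dsep}{\mathit{dsep}}
\newcommand{\wsep}{\mathit{wsep}}
\newcommand{\cwsep}{\mathit{cwsep}}

\title{\LARGE \bf From $d$-separation to Wiener separation in networks of dynamic systems: a proof by commuting projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of a network of linear dynamic systems can show that a measurement is useless for estimating a given signal. Materassi and Salapaka made this precise by proving that $d$-separation implies Wiener separation, for both non-causal and causal filters and in the presence of feedback. This article gives a short, self-contained proof of their theorem. A standard graphical argument divides the noises into two groups. One matrix identity then shows that projecting onto one group commutes with projecting onto the measured signals, and the theorem follows. The argument is the same for causal and non-causal filters, allows singular noise spectra, and needs less than the original well-posedness assumption. The same identity also gives exact single door formulas for the identification of a transfer function.
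\end{abstract}

\section*{Introduction}

In a large network only a few signals can usually be measured, so it is valuable to know from the topology alone which measurements matter. Materassi and Salapaka \cite{MS19} study this question for Linear Dynamic Influence Models (LDIMs), which are networks $y=Q(\z)y+e$ driven by mutually uncorrelated noises. Their main theorem says that if $y_Z$ $d$-separates $y_I$ from $y_J$, then $y_I$ cannot improve the Wiener estimate of $y_J$ from $y_Z$. This is Theorem~24 of \cite{MS19}, together with the causal version established in its proof.

For static linear models with feedback, the corresponding result is due to Spirtes \cite{Spi95} and Koster \cite{Kos96,Kos99}; see \cite{FM17} for extensions. The shortest standard argument first reduces the graph, then finds a zero block in the inverse covariance matrix, and then translates that block into a vanishing regression coefficient. For time series one can use the inverse spectral density instead \cite{Dah00}, which here is $(\Id-Q)^{*}\Phi_e^{-1}(\Id-Q)$. Non-causal results for dynamic networks appear in \cite{MS14,RWGR24}. The inverse spectral density argument does not give the whole theorem. It needs an invertible $\Phi_e$, which the definition of a LDIM does not require. It also works one frequency at a time, whereas the causal Wiener filter couples all frequencies.

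The proof in \cite{MS19} is the only earlier one known to the author that covers the causal filter. It uses a node marginalization lemma, a self-loop removal lemma, three graphical lemmas from \cite{Kos99,MS14}, and a Markov blanket theorem for sets of nodes. The last of these rests in turn on two theorems of \cite{MS12}, one for each kind of filter.

The proof given here consists of two short lemmas. The first divides the relevant nodes into two sides, so that every edge between the sides starts in $Z$. The second shows that the error in estimating a node from $y_Z$ depends only on the noises on that node's side. It comes from the identity
\[
(\Id-Q)^{-1}De=Dy+(\Id-Q)^{-1}(QD-DQ)\,y,
\]
where the diagonal matrix $D$ selects one side. The commutator $QD-DQ$ sees only the edges between the sides, so the last term is a filtered version of $y_Z$. No spectral density is inverted or factorized, and no Wiener filter is computed.

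The first lemma is not new. It is one direction of the edge-deletion test for $d$-separation, given for acyclic graphs in \cite[Ch.~4]{Dar09} and closely related to moralization \cite{LDLL90}. The usual rerouting proof is included and allows loops. Splitting the conditioning set into two parts is also a known idea, found for instance in trek separation \cite{STD10} and topological separation \cite{HDC21}. The Hilbert space view of estimation is classical \cite{LP15}. The contribution of this article is the second lemma with its commutator proof, which the author has not found in earlier work.

Sections~\ref{sec:prelim} and~\ref{sec:ldim} fix the definitions. Sections~\ref{sec:graph} and~\ref{sec:main} contain the complete proof. Section~\ref{sec:id}, which the proof does not use, applies the same identity to the identification results of \cite{MS19}.

\section*{Notation and conventions}
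\begin{itemize}
\item $V$: a finite set of nodes; node $v$ carries the real vector processes $y_v$ and $e_v$
\item $y_S$, $Q_{SS'}$: the subvector and submatrix with blocks indexed by $S,S'\subseteq V$
\item $\Id$: an identity matrix
\item $\Phi_x$: the power spectral density of $x$
\item $L^2$: the Hilbert space of square-integrable real random variables; operators on $L^2$ act on random vectors componentwise
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and $d$-separation}
Let $G$ be a directed graph on $V$, with directed loops and self-loops allowed. The \emph{tail} of an edge $u\to v$ is $u$. A \emph{path} is a sequence of distinct nodes together with an edge, in either direction, between each two consecutive ones. It is a \emph{chain} if all its edges point forward. If a chain, possibly of length zero, leads from $u$ to $v$, then $u$ is an \emph{ancestor} of $v$ and $v$ is a \emph{descendant} of $u$. The set of ancestors of the nodes in $S$ is $an_G(S)$. An internal node of a path is a \emph{collider} if both of its edges on the path point to it.

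\begin{dfn}[$d$-separation \cite{Pea88}]
Let $I,Z,J\subseteq V$ be disjoint. A path is blocked by $Z$ if it has a non-collider in $Z$, or a collider with no descendant in $Z$. We write $\dsep_G(y_I,y_Z,y_J)$ if every path between $I$ and $J$ is blocked by $Z$.
\end{dfn}

In \cite{MS19} a path may revisit a node. This can only add paths that must be blocked, so the hypothesis used there implies the one used here.

\subsection{Wiener estimates and Wiener separation}
Let $\F$ be the ring of real-rational transfer functions with no poles on the unit circle. Each $F\in\F$ has an absolutely summable impulse response $(f_k)$ and acts on wide-sense stationary processes by
\[
(Fx)(t)=\sum_{k\in\mathbb{Z}} f_k\,x(t-k),
\]
with convergence in $L^2$. The causal elements, those with $f_k=0$ for $k<0$, form the subring $\F^+$. Two scenarios are treated together:
\begin{itemize}
\item \emph{non-causal}: the admissible filters are the matrices over $\F$, and $T=\mathbb{Z}$;
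\item \emph{causal}: the admissible filters are the matrices over $\F^+$, and $T=\{t\in\mathbb{Z}: t\le 0\}$.
\end{itemize}
Let $\HH_S\subseteq L^2$ be the closed span of the components of $y_S(t)$, $t\in T$. In both scenarios, if $F$ is admissible and $t\in T$, then the components of $(Fy_S)(t)$ lie in $\HH_S$.

The \emph{Wiener estimate} of $y_J$ from $y_S$ is the orthogonal projection of $y_J(0)$ onto $\HH_S$. By stationarity it suffices to consider time $0$. The outputs at time $0$ of admissible filters are dense in $\HH_S$, so an admissible $W$ is optimal in the least squares sense exactly when $(Wy_S)(0)$ is this projection. For rational spectra with $\Phi_{y_S}\succ0$ on the unit circle, such a $W$ exists and is unique \cite{KSH00}. It is the \emph{Wiener filter}.

\begin{dfn}[Wiener separation \cite{MS19}]
We write $\wsep(y_I,y_Z,y_J)$ if the non-causal Wiener estimates of $y_J$ from $y_{I\cup Z}$ and from $y_Z$ coincide. We write $\cwsep(y_I,y_Z,y_J)$ if the causal ones coincide.
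\end{dfn}

When $\Phi_{y_{I\cup Z}}\succ0$, uniqueness shows that this is the same as saying that the components of the Wiener filter acting on $y_I$ are zero.

\section{The network model and its graph}\label{sec:ldim}

\begin{dfn}[Linear Dynamic Influence Model]\label{dfn:ldim}
Let $e=(e_v)_{v\in V}$ be a zero-mean wide-sense stationary process with rational spectral density, such that $e_u(s)$ and $e_v(t)$ are uncorrelated for all $u\ne v$ and all $s,t$. Let $Q$ be a block matrix such that both $Q$ and
\[
N:=(\Id-Q)^{-1}
\]
have entries in $\F$. The LDIM $(Q,e)$ is the network $y=Qy+e$, with output $y=Ne$. It is causal if $Q$ and $N$ have entries in $\F^+$. A graph $G$ is a graphical representation of it if $Q_{vu}=0$ whenever $u\to v$ is not an edge.
\end{dfn}

In the causal scenario the LDIM is always assumed causal. Well-posedness in \cite{MS19} asks that \emph{every} principal block submatrix of $\Id-Q$ be invertible over $\F$, and causal well-posedness asks the same over $\F^+$. Definition~\ref{dfn:ldim} asks this only of $\Id-Q$ itself, so it includes the models treated there.

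\section{Graphical reductions}\label{sec:graph}

Suppose that $U\subseteq V$ contains all of its ancestors, and let $U^c=V\setminus U$. Then $Q_{UU^c}=0$, so the rows of $(\Id-Q)N=\Id$ indexed by $U$ give
\begin{equation}\label{eq:restrict}
N_{UU}=(\Id-Q_{UU})^{-1},\qquad N_{UU^c}=0 .
\end{equation}
Hence $y_U$ is the output of the LDIM $(Q_{UU},e_U)$. This LDIM is represented by the restriction of $G$ to $U$, and it is causal if $(Q,e)$ is.

On a suitable set of ancestors, $d$-separation produces a cut.

\begin{lem}[Cut lemma]\label{lem:cut}
Suppose $\dsep_G(y_I,y_Z,y_J)$ and let $U=an_G(I\cup Z\cup J)$. There is a set $A$ with $J\subseteq A\subseteq U\setminus I$ such that every edge between $A$ and $U\setminus A$, in either direction, has its tail in $Z$.
\end{lem}

\begin{proof}
Restrict $G$ to $U$, delete all edges with tail in $Z$, and call the result $G'$. Let $A$ be the set of nodes joined to $J$ by a path in $G'$. Only $A\cap I=\emptyset$ needs proof.

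If this fails, choose a path $\pi$ in $G'$ between $I$ and $J$ with the fewest colliders. Every internal non-collider of $\pi$ is the tail of an edge of $G'$, so it is not in $Z$. Since $\pi$ is blocked in $G$, it has a collider $c$ with no descendant in $Z$. As $c\in U$, a chain $\gamma$ of $G$ leads from $c$ to $I$ or to $J$; by symmetry, say to $I$. The nodes of $\gamma$ are in $U\setminus Z$, so $\gamma$ lies in $G'$.

Let $w$ be the last node of $\gamma$ that lies on the part of $\pi$ from $c$ to its end in $J$. Run $\gamma$ backwards from its end to $w$, and then follow $\pi$ to its end in $J$. This is a path in $G'$ between $I$ and $J$. Its colliders are those of $\pi$ beyond $w$, and $c$ is not among them. This contradicts the choice of $\pi$.
\end{proof}

\section{From $d$-separation to Wiener separation in LDIMs}\label{sec:main}

The next lemma says that, across such a cut, each estimation error is generated by the noises on its own side.

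\begin{lem}[Error localization]\label{lem:local}
Consider a LDIM with graphical representation $G$, in either scenario. Let $A,Z\subseteq V$ be such that every edge between $A$ and $V\setminus A$ has its tail in $Z$. Let $\Pi$ be the orthogonal projection onto the closed span of the components of $e_A(t)$, $t\in\mathbb{Z}$, and let $R$ be the orthogonal projection onto $\HH_Z^{\perp}$. Then, for all $t\in T$,
\[
\Pi R\,y_v(t)=
\begin{cases}
R\,y_v(t) & \text{if } v\in A,\\
0 & \text{if } v\notin A.
\end{cases}
\]
\end{lem}

\begin{proof}
Let $D$ be block diagonal with blocks $d_v\Id$, where $d_v=1$ for $v\in A$ and $d_v=0$ otherwise. Let $C=QD-DQ$. Since $C_{vu}=(d_u-d_v)Q_{vu}$, the columns of $C$ outside $Z$ are zero.

The noises are mutually uncorrelated, so $\Pi e(t)=De(t)$ for all $t$. Apply the bounded operator $\Pi$ term by term to the series for $y=Ne$, and use $D(\Id-Q)=(\Id-Q)D+C$. This gives
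\begin{equation}\label{eq:key}
\Pi y=NDe=ND(\Id-Q)y=Dy+NCy .
\end{equation}
The filter $NC$ is admissible and acts only on $y_Z$. Therefore, for $t\in T$,
\begin{equation}\label{eq:mod}
\Pi y(t)-Dy(t)\ \text{ has all its components in }\HH_Z .
\end{equation}
The rows of \eqref{eq:mod} indexed by $Z$ show that $\Pi$ maps $\HH_Z$ into itself. Being self-adjoint, $\Pi$ also maps $\HH_Z^\perp$ into itself, so $\Pi R=R\Pi$. Applying $R$ to \eqref{eq:mod} now gives $\Pi R\,y(t)=DR\,y(t)$.
\end{proof}

\begin{thm}[Materassi and Salapaka]\label{thm:main}
Let $G$ be a graphical representation of a LDIM, and let $I,Z,J\subseteq V$ be disjoint. Then
\[
\dsep_G(y_I,y_Z,y_J)\ \Rightarrow\ \wsep(y_I,y_Z,y_J).
\]
If the LDIM is causal, then also
\[
\dsep_G(y_I,y_Z,y_J)\ \Rightarrow\ \cwsep(y_I,y_Z,y_J).
\]
\end{thm}

\begin{proof}
By \eqref{eq:restrict} we may assume $V=an_G(I\cup Z\cup J)$. Take $A$ from Lemma~\ref{lem:cut}. By Lemma~\ref{lem:local}, the components of $Ry_J(0)$ lie in the range of $\Pi$, and those of $Ry_I(t)$, $t\in T$, lie in its kernel. Hence, for $t\in T$,
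\[
\mathbf{E}\big[(Ry_J(0))\,y_I(t)^{\top}\big]
=\mathbf{E}\big[(Ry_J(0))(Ry_I(t))^{\top}\big]=0 .
\]
So the error $Ry_J(0)$ of the estimate from $y_Z$ is orthogonal to $\HH_I$ as well as to $\HH_Z$. That estimate is therefore also the projection of $y_J(0)$ onto $\HH_{I\cup Z}$.
\end{proof}

A standard feedback graph (see \cite{Spi95}) shows the mechanism.

\begin{example}[A measured feedback loop]
Consider scalar nodes with graph $1\to3\rightleftarrows4\leftarrow2$. Let $I=\{1\}$, $J=\{2\}$ and $Z=\{3,4\}$, so that $A=\{2,4\}$. Rows $4$ and $3$ of \eqref{eq:key} read
\[
\Pi y_4=\frac{y_4-Q_{43}y_3}{1-Q_{34}Q_{43}},\qquad \Pi y_3=Q_{34}\,\Pi y_4 .
\]
Thus the part of the measurements due to $(e_2,e_4)$ can be recovered from the measurements, and so can the remaining part, due to $(e_1,e_3)$. The estimate of $y_2$ uses only the first part and the estimate of $y_1$ only the second. The two errors are therefore uncorrelated.
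\end{example}

\section{Identification of a single transfer function}\label{sec:id}

Identity \eqref{eq:key} also replaces the block eliminations in the Appendix of \cite{MS19}. Fix an edge $i\to j$ with $i\neq j$, and let $\overline G$ be $G$ without this edge. Let $Z\subseteq V\setminus\{i,j\}$ and $S=Z\cup\{i\}$. Throughout this section, assume
\[
\dsep_{\overline G}(y_i,y_Z,y_j)
\quad\text{and}\quad
\Phi_{y_S}\succ0 \text{ on the unit circle}.
\]
Let $W$ be the Wiener filter estimating $y_j$ from $y_S$, in either scenario. Subscripts on $W$ select its components. Let $A$ be the set that Lemma~\ref{lem:cut} gives for $\overline G$ with $I=\{i\}$ and $J=\{j\}$, and let $K=Z\cap A$.

\begin{lem}[Exact single door formulas]\label{lem:door}
We have
\begin{equation}\label{eq:door1}
W_i=(N_{jj}-WN_{Sj})\,Q_{ji}.
\end{equation}
If $H=(\Id-Q_{AA})^{-1}$ exists, then also
\begin{equation}\label{eq:door2}
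W_i=(H_{jj}-W_KH_{Kj})\,Q_{ji}.
\end{equation}
\end{lem}

\begin{proof}
The set $S\cup\{j\}$ has the same ancestors in $G$ as in $\overline G$. By \eqref{eq:restrict} we may assume that they make up $V$. Every edge of $G$ between $A$ and $V\setminus A$ then has its tail in $S$, so Lemma~\ref{lem:local} applies with $S$ in place of $Z$.

Write the error $y_j-Wy_S$ as $Ly$, where $L_j=\Id$, $L_S=-W$, and the other blocks of $L$ are zero. Since $j\in A$, the lemma shows that $\Pi$ fixes $(Ly)(0)$. By \eqref{eq:key}, this means $(Xy)(0)=0$ for
\[
X:=L-LND(\Id-Q)=L(\Id-D)-LNC .
\]
The last expression has zero columns outside $S$. Thus $X_S\Phi_{y_S}X_S^*$ integrates to zero over the unit circle, which forces $X=0$.

Put $\Lambda=LN$. Then $XN=0$ reads $\Lambda=\Lambda D$, so $\Lambda$ vanishes outside $A$. The only edge from $i$ into $A$ is $i\to j$. Column $i$ of $L=\Lambda(\Id-Q)$ therefore gives $W_i=\Lambda_jQ_{ji}$, which is \eqref{eq:door1}. The columns in $A$ give $\Lambda_A=L_AH$, and \eqref{eq:door2} follows.
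\end{proof}

The dynamic form of the single door criterion \cite{Pea00}, introduced in \cite{MS19}, is a special case.

\begin{thm}[Single door criterion]\label{thm:door}
If $Z$ contains no descendant of $j$, then $W_i=N_{jj}Q_{ji}$. If in addition $j$ lies on no directed loop, self-loops included, then $W_i=Q_{ji}$.
\end{thm}

\begin{proof}
A chain from $j$ to $i$ would be a path of $\overline G$ not blocked by $Z$. So $S$ contains no descendant of $j$. By \eqref{eq:restrict} with $U=an_G(\{v\})$, we have $N_{vj}=0$ unless $v$ is a descendant of $j$. Hence $N_{Sj}=0$ in \eqref{eq:door1}. If $j$ lies on no loop, then $Q_{jv}N_{vj}=0$ for every $v$, and $N=\Id+QN$ gives $N_{jj}=\Id$.
\end{proof}

\subsection{Identification in closed loop}
Suppose that all principal block submatrices of $\Id-Q$ are invertible and that $j$ lies on no directed loop contained in $A$. The argument just used for $N_{jj}$ gives $H_{jj}=\Id$, so
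\begin{equation}\label{eq:door3}
W_i=(\Id-W_KH_{Kj})\,Q_{ji}.
\end{equation}
Eliminating $B=A\setminus(K\cup\{j\})$ from column $j$ of $H=\Id+Q_{AA}H$ gives
\begin{align*}
H_{Kj}={}&\big(\Id-Q_{KK}-Q_{KB}(\Id-Q_{BB})^{-1}Q_{BK}\big)^{-1}\\
&\cdot\big(Q_{Kj}+Q_{KB}(\Id-Q_{BB})^{-1}Q_{Bj}\big).
\end{align*}
When $\Id-W_KH_{Kj}$ is invertible, solving \eqref{eq:door3} for $Q_{ji}$ gives the formula of \cite[Lemma~25]{MS19}, with the index sets as defined here.

For a loop $i\to j\to k\to i$ with a common parent $s$, take $Z=\{k,s\}$. Then $A=\{j,k\}$, and \eqref{eq:door3} becomes $W_i=(\Id-W_kQ_{kj})Q_{ji}$. This relation and its two cyclic permutations are the ones combined in \cite{MS19} to obtain the revolving door criterion.

The conditions on loops through $j$ used above differ from those printed in the arXiv version of \cite{MS19}. The next example shows why. It does not affect Theorem~\ref{thm:main}.

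\begin{example}[A loop through an unmeasured node]
Take the graph $1\to2\to3\to4\to2$ with scalar unit white noises, $Q_{21}=Q_{32}=Q_{43}=1$ and $Q_{24}=\ell:=1/(2\z)$. Let $i=1$ and $j=2$.

For $Z=\emptyset$, Theorem~\ref{thm:door} gives $W_1=Q_{21}/(1-\ell)\ne Q_{21}$. It is therefore not enough to exclude only a self-loop at $j$, as the statement of \cite[Theorem~26]{MS19} does.

For $Z=\{3\}$, the printed hypotheses of \cite[Lemma~25]{MS19} hold, because the feedback from $3$ to $2$ is not a direct edge. However, \eqref{eq:door2} gives $W_1=(1-W_3Q_{32})Q_{21}/(1-\ell)$, and the formula in that lemma lacks the factor $1/(1-\ell)$.
\end{example}

\section{Conclusion}
On the relevant ancestors, $d$-separation is a cut crossed only by edges that leave measured nodes. The commutator of the network matrix with the indicator of one side therefore involves only measured signals, and this makes two orthogonal projections commute. That fact proves Wiener separation for causal and non-causal filters at once, with vector nodes, self-loops and singular noises needing no separate treatment. It also gives the exact relation between a transfer function and the corresponding component of the Wiener filter in the single door setting.

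\end{document}
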